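# Decoding Orders are Learnable up to a Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A Masked Diffusion Model (MDM) with one noise schedule per position is an autoregressive model whose decoding order is a trainable parameter. This leaves a computational question: when can training find a good order? We study binary sequences of length $L$ generated in an unknown order. Each token depends on at most $d$ earlier tokens, the context moves its probability by at most $\xi$, and all conditional probabilities are bounded away from 0 and 1. We show that the answer is governed by the product $\xi d$. If $\xi d<1$, we learn a schedule and a denoiser whose loss is within $\varepsilon$ per token of the entropy, using $\varepsilon^{-O(1)}\log L$ samples and $L^{O(\log(1/\varepsilon))}$ time. This needs no faithfulness or identifiability assumption, and a token may influence any number of others. If $\xi d$ exceeds an absolute constant, then learning any sampler to within total variation distance 0.99 is as hard as a standard lattice problem. Together, these results locate the threshold for quasi-polynomial learning at $\xi=\Theta(1/d)$.

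## 1 Introduction

Autoregressive models need an order in which to generate their tokens, and tables, graphs and molecules do not supply one. The choice matters, since a distribution can have simple conditionals in one order and intractable ones in another. Standard MDMs (Sahoo et al., 2024; Shi et al., 2024) train on all orders at once, and Kim et al. (2025) show that this exposes them to computationally hard prediction problems.

A growing body of work therefore learns the order (Wang et al., 2025; Xu et al., 2026). Garg, Kohli and Sarawagi (2025) show that this is possible within masked diffusion itself. Position-dependent noise schedules induce a distribution over orders, and the diffusion objective is the expected autoregressive loss under that distribution. They ask whether such training can discover the structure in data.

The basic test case is data that has an order in which every token depends on only a few earlier ones, that is, a sparse Bayesian network. Given the order, learning reduces to fitting small tables. Without it, the known general algorithms take exponential time, and faster ones restrict the graph or assume that it can be identified (Appendix A). We therefore ask: *if a good decoding order exists, when can we efficiently learn a model that does as well?*

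**Our Contributions.** We identify a threshold in the strength of the dependence. Below it, a greedy search combined with a look-ahead denoiser attains nearly optimal loss on every distribution in the class (Theorem 3.1). A constant factor above it, learning any generative model is as hard as a lattice problem, although every token is noisy (Theorem 3.2). In Section 4, we state the resulting dichotomy for the MDM objective.

## 2 Background

**Masked diffusion.** Position $v\in[L]$ has a noise schedule $\alpha_{t,v}$ and an independent transition time $t_v$, with $\Pr(t_v\le t)=1-\alpha_{t,v}$. Tokens are decoded in the order $\pi$ of decreasing transition times. By Proposition 3.1 of Garg et al. (2025), the continuous-time loss of a denoiser $\mu$ on data from $P$ is

$$
\mathcal L=-\mathbb E_{x\sim P}\,\mathbb E_{\mathbf t}\sum_i\log\mu\big(x_{\pi(i)}\mid x_{\pi(<i)},t_{\pi(i)}\big)=H(P)+\mathbb E_{\mathbf t}\,\mathrm{KL}(P\,\|\,Q_{\mathbf t}), \tag{1}
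$$

where $Q_{\mathbf t}$ is the autoregressive model obtained by fixing the times. We call $\mathcal L-H(P)$ the *excess loss*. By convexity, it bounds the KL divergence from $P$ to the law of the generated sequence.

**Data.** For $\xi\in(0,1]$ and $\delta\in(0,1/2)$, let $\mathcal C(d,\xi,\delta)$ be the class of distributions on $\{0,1\}^L$ that can be generated in some order as follows. Token $v$ equals 1 with probability $p_v(x_{\mathrm{pa}(v)})$, where $\mathrm{pa}(v)$ is a set of at most $d$ earlier positions, and

$$
\delta\le p_v\le 1-\delta,\qquad \max p_v-\min p_v\le \xi. \tag{2}
$$

The second condition means that the token can be drawn by ignoring its context with probability $1-\xi$. A learner receives independent samples, and knows neither the order nor the parent sets. We treat $d,\xi,\delta$ as constants.

**Lattices.** In the short integer solution problem $\mathrm{SIS}_{n,q}$, we are given a uniform matrix $A'\in\mathbb Z_q^{n\times(n^2+n)}$. The task is to find an integer vector $r\ne0$ with $A'r\equiv0 \pmod q$ and $\|r\|_\infty\le q/n^4$. For polynomial $q$, a polynomial-time algorithm with inverse-polynomial success probability would approximate the shortest independent vectors problem (SIVP) on every lattice within a polynomial factor (Ajtai, 1996; Micciancio and Regev, 2007).

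We call SIS *quasi-polynomially hard* if no algorithm solves it with running time, modulus and inverse success probability all at most $2^{(\log n)^{O(1)}}$.

## 3 A Threshold for Learning the Decoding Order

### 3.1 Learning an Order below the Threshold

**Theorem 3.1.** *Suppose $\xi d<1$, and let $0<\varepsilon\le1/2$. There is an algorithm that takes $\varepsilon^{-O(1)}\log L$ samples from any $P\in\mathcal C(d,\xi,\delta)$ and runs in time $L^{O(\log(1/\varepsilon))}$. With probability at least $0.9$, it returns a schedule $\alpha_{t,v}=1-t^{w_v}$ and a time-independent denoiser of size $\mathrm{poly}(L/\varepsilon)$ whose excess loss is at most $\varepsilon L$. The implied constants depend only on $d,\xi,\delta$.*

A natural strategy is to find a token that looks like the last one, remove it, and repeat. However, a token can look like the last one while being a parent of others. Removing it may destroy the sparsity of what remains.

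Algorithm 1 avoids this by letting a token choose its parents *anywhere*, including among tokens that will be decoded after it. Here $\widehat{\mathbb E}$ is the sample mean, and a *cylinder* is an event that fixes the values of some coordinates.

> **Algorithm 1: Order Search**
>
> **Require:** samples from $P$, and an integer $k$
>
> **Ensure:** an order $\pi$, and a table $f_v$ on a set $N_v$ for each position $v$
>
> 1. Set $S\leftarrow[L]$.
> 2. For $i=L$ down to $1$:
>    - Find $v\in S$, a set $N_v\subseteq[L]\setminus\{v\}$ of size at most $d$, and a table $f_v$ on $\{0,1\}^{N_v}$ satisfying (2), such that
>    $$\big|\widehat{\mathbb E}\big[(X_v-f_v(X_{N_v}))\mathbf 1_E\big]\big|\le 4^{-k}/2$$
>    for every cylinder $E$ on at most $k$ coordinates of $S\setminus\{v\}$.
>    - Set $\pi(i)\leftarrow v$ and $S\leftarrow S\setminus\{v\}$.

For fixed $v$ and $N_v$, finding $f_v$ is a linear program. Earlier choices cannot block the search, because the member of $S$ that comes last in the true order always qualifies.

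The tables may refer to each other cyclically, so the denoiser evaluates them by looking ahead. When a token needs a parent that is still masked, it draws that parent from an imagined continuation of the sequence. Each such request causes at most $\xi d<1$ further requests on average, so the recursion ends. The main step of the proof shows that the same condition stops errors from accumulating over the $L$ greedy choices.

### 3.2 Hardness above the Threshold

A *weak learner* is an algorithm that, for every $P$ in the class, outputs with probability at least $0.01$ a sampling circuit within total variation distance $0.99$ of $P$. The circuit is arbitrary. It may use state-dependent orders, remasking or latent variables.

**Theorem 3.2.** *There is an absolute constant $C$ such that the following holds whenever $\xi d\ge C$, $\delta\le1/(Cd)$ and $n$ is large. Suppose a weak learner for $\mathcal C(d,\xi,\delta)$ runs in time $T$ at length $L=n^C$, where $L\le T\le2^{\sqrt n}$. Then, for some $q\le T^{O(1)}$, the problem $\mathrm{SIS}_{n,q}$ can be solved in time $T^{O(1)}$ with probability $T^{-O(1)}$.*

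In particular, a polynomial-time weak learner would approximate worst-case SIVP within a polynomial factor.

In our construction, each sample is a digital signature and the decoding order is the signing key. Positivity makes the key difficult to hide. The log-density is a uniquely determined polynomial of bounded degree, and noise tends to reveal which token was computed from which.

We use pairs of tokens $z,z'$ on a finite grid in the circle, with joint weight proportional to $\Phi(z-\theta)\Phi(z')$. Here $\Phi$ is a positive trigonometric polynomial of low degree, so its sum over the grid does not change under shifts. Either token can therefore be read as the one generated last. The key specifies a reading of every pair that is consistent with a single global order.

## 4 Consequences for Masked Diffusion

In the next statement, a *trainer* outputs a schedule and a denoiser, and must succeed with probability at least $1/2$ on every distribution in the class. Its time bound also covers sampling the transition times and evaluating the denoiser.

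**Corollary 4.1.** *Fix $d$, $\xi$ and $0<\delta\le1/(Cd)$.*

1. *If $\xi d<1$, some quasi-polynomial-time trainer attains excess loss at most $1/L$ on $\mathcal C(d,\xi,\delta)$, from polynomially many samples.*
2. *If $\xi d\ge C$ and SIS is quasi-polynomially hard, no quasi-polynomial-time trainer attains excess loss at most $L^{1-\varepsilon}$, for any fixed $\varepsilon>0$.*

The obstruction in part 2 is the unknown order. Given a valid order, one can learn in polynomial time by trying all $O(L^d)$ parent sets at each position.

## 5 Discussion and Future Work

Below the threshold, learned schedules can exploit sparse structure fully. Our algorithm does so without recovering the true graph or the true order, because the denoiser compensates for misplaced tokens. Above the threshold, changing the objective or the architecture cannot restore a general guarantee.

Three questions remain open. First, the constant $C$ is very large, so we locate the threshold only up to a constant factor. Second, our running time is polynomial for fixed per-token accuracy, but quasi-polynomial for small total variation error. Third, the hard instances contain tokens with many children, and we do not know whether hardness persists when the number of children is also bounded.

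# Appendix

## A Related Work

Sparse Bayesian networks can be learned from polynomially many samples in exponential time (Brustle et al., 2020). Efficient algorithms cover trees (Chow and Liu, 1968), known chordal skeletons, and moral graphs with a bounded vertex cover (Bhattacharyya et al., 2024a). Other algorithms recover the order greedily under identifiability conditions (Ghoshal and Honorio, 2017; Gao and Aragam, 2021). Abbeel et al. (2006) require bounded out-degree as well as bounded in-degree, and return a factor graph without a sampler. Theorem 3.1 allows any graph of bounded in-degree and returns a sampler.

The NP-hardness results of Chickering et al. (2004) and Bhattacharyya et al. (2024b) concern finding a small graph. Learning an arbitrary sampler was formalized by Kearns et al. (1994). Closest in spirit to Theorem 3.2 is the cryptographic phase transition of Risteski and Vuong (2026) for Ising models. Our instances must in addition have a sparse autoregressive sampler with no hidden variables and strictly positive conditionals.

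Several ingredients come from earlier work. Lazy recursive sampling appears in Comets et al. (2002) and Anand and Jerrum (2022). The tests in Algorithm 1 are multiaccuracy conditions (Hébert-Johnson et al., 2018). The signature combines lattice identification (Lyubashevsky, 2009), challenge splitting (Cramer et al., 1994), and the tagging and key-shifting methods of Cash et al. (2010) and Micciancio and Peikert (2012). To tolerate noise, we use angular synchronization (Singer, 2011) and redundant computation (von Neumann, 1956).

## B Proofs

### B.1 Proof of Theorem 3.1

Put $\rho=\xi d<1$. An *$m$-junta* is a $[-1,1]$-valued function of at most $m$ coordinates.

Let $Z$ be the total size of a branching process in which each individual has $d$ children with probability $\xi$, and none otherwise. The process is subcritical, so $Z$ has a finite exponential moment. Let $Z^{(m)}$ be a sum of $m$ independent copies of $Z$. By dominated convergence, we can fix $\lambda\in(1,2]$ such that

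$$
K:=\mathbb E\lambda^{2Z}<\infty,\qquad \mathbb E\big[Z^{(d)}(\lambda^{Z^{(d)}}-1)\big]\le(1-\rho)/2. \tag{3}
$$

**Lemma B.1.** *With $O(16^k k\log L)$ samples, the following holds with probability at least $0.99$. Algorithm 1 finishes, and for every $v$, every $m$, and every $m$-junta $g$ on the positions before $v$ in $\pi$,*

$$
|\mathbb E_P[(X_v-f_v)g]|\le\lambda^{m-k}. \tag{4}
$$

*Proof.* By Hoeffding's inequality and a union bound, we may assume that every cylinder on at most $k+d+1$ coordinates has empirical probability within $4^{-k}2^{-d-2}$ of its true probability. Every statistic considered by the algorithm is then accurate to $4^{-k}/2$, for all tables at once.

At any step, let $v$ be the last member of $S$ in the true order. Then $X_v-p_v(X_{\mathrm{pa}(v)})$ has conditional mean zero given $X_{S\setminus\{v\}}$. So this candidate passes, and the algorithm finishes.

An accepted residual has true correlation at most $4^{-k}$ with each tested cylinder. For $m\le k$, the left side of (4) is therefore at most $2^m4^{-k}\le\lambda^{-k}$. For $m>k$, it is at most 1. ∎

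Relabel the positions so that $\pi$ is the identity. By (2), there is $a_v\in[0,1-\xi]$ with $a_v\le f_v\le a_v+\xi$.

**The look-ahead process.** A *node* is a nonempty nondecreasing sequence $\omega=(u_1,\dots,u_m)$ of positions, and its *label* is $u_m$. The singleton $(v)$ represents token $v$. The node $(v,\omega)$ represents the copy of $\omega$ in the continuation imagined by token $v$.

For a position $j$, form the node $\omega*j$ by deleting the entries of $\omega$ larger than $j$ and then appending $j$. Each node $\omega$, with label $u$, uses its own independent coins as follows.

- With probability $1-\xi$, its value is a $\mathrm{Bernoulli}(a_u/(1-\xi))$ bit.
- With probability $\xi$, it *fires*. It reads the values $y_j$ of the nodes $\omega*j$ for $j\in N_u$, and its value is a $\mathrm{Bernoulli}((f_u(y)-a_u)/\xi)$ bit.

The node $\omega*j$ either extends $\omega$ or is smaller than $\omega$ at their first difference. This relation is a strict total order, so reading has no cycles.

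For a set $J$ of positions, let $R_J$ be the number of nodes visited when evaluating the singletons in $J$. The visited set depends only on which nodes fire, and $R_J$ is stochastically dominated by $Z^{(|J|)}$. Thus all values are almost surely defined.

To *clamp* position $j$ is to give the node $(j)$ a prescribed value, so that it reads nothing. Clamping can only shrink the visited set. Let $\mathsf E_v\varphi(x)$ be the expected value of $\varphi$ on the singletons when each position $j<v$ is clamped to $x_j$. Let $q_v(x_{<v})$ be the probability that $(v)$ has value 1 under this clamping. Let $Q$ be the autoregressive law with conditionals $q_v$.

**Lemma B.2.** *We have $\mathsf E_1\varphi=\mathbb E_Q\varphi$ and $q_v=\mathsf E_vf_v\in[\delta,1-\delta]$. Moreover,*

$$
\varphi-\mathsf E_v\varphi=\sum_{u\ge v}(x_u-q_u)\,\partial_u\varphi, \tag{5}
$$

*where $\partial_u\varphi=\mathsf E_{u+1}\varphi(x_{<u},1)-\mathsf E_{u+1}\varphi(x_{<u},0)$.*

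*Proof.* Clamp the positions before $u$. The value of $(u)$ depends only on the coins of nodes with first entry $u$. Nodes with a larger first entry read only each other and the singletons $(1),\dots,(u)$. By independence,

$$
\mathsf E_u\varphi=q_u\,\mathsf E_{u+1}\varphi(x_{<u},1)+(1-q_u)\,\mathsf E_{u+1}\varphi(x_{<u},0).
$$

Since $\mathsf E_{L+1}\varphi=\varphi$, this gives $\mathsf E_1\varphi=\mathbb E_Q\varphi$. It also gives $\mathsf E_{u+1}\varphi-\mathsf E_u\varphi=(x_u-q_u)\partial_u\varphi$, and summing proves (5).

Now clamp the positions before $v$. On nodes with first entry at least $v$, the injection $\omega\mapsto(v,\omega)$ preserves labels and reading relations, including reads of clamped nodes. When $(v)$ fires, the values it reads therefore have the same law as the singletons in $N_v$. Hence $q_v=a_v+\mathsf E_v(f_v-a_v)=\mathsf E_vf_v$. ∎

**Lemma B.3.** *If (4) holds, then every $[0,1]$-valued $m$-junta $\varphi$ satisfies*

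$$
|\mathbb E_P\varphi-\mathbb E_Q\varphi|=O(K^m\lambda^{-k}).
$$

*Proof.* Let $\varphi$ depend on the coordinates in $J$ and have range in an interval of length $s$. Let $A_u$ be the event that evaluating $J$, with positions $1,\dots,u$ clamped, visits $(u)$. Using the same coins for both values of $x_u$, we can write

$$
\partial_u\varphi=s\,\mathbb E_{\rm coins}[\mathbf 1_{A_u}\,g_u],\qquad\text{with}\qquad \sum_u\mathbf 1_{A_u}\le R_J. \tag{6}
$$

Here, for fixed coins, $g_u$ is an $R_J$-junta on the positions before $u$.

Let $e_v$ be the supremum of $\lambda^{-m}|\mathbb E_P[(X_v-q_v)g]|$ over all $m$ and all $m$-juntas $g$ on the positions before $v$. Put $e^*=\max_ve_v$. Write

$$
X_v-q_v=(X_v-f_v)+(f_v-\mathsf E_vf_v).
$$

Apply (4) to the first term. Apply (5) and (6), with $J=N_v$ and $s=\xi$, to the second. Using (3) in the last step,

$$
\begin{aligned}
e_v&\le\lambda^{-k}+\xi\sum_{u\ge v}\mathbb E\big[\mathbf 1_{A_u}\lambda^{R_{N_v}}\big]\,e_u\\
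&\le\lambda^{-k}+\frac{1-\rho}2\,e^*+\sum_{u\ge v}\xi\Pr(A_u)\,e_u.
\end{aligned} \tag{7}
$$

Consider the digraph with arcs $v\to j$ for $j\in N_v$, and give a walk of length $t$ the weight $\xi^t$. For $u\ge v$, let $M_{vu}$ be the total weight of nonempty walks from $v$ to $u$ whose interior vertices all exceed $u$. For $u<v$, put $M_{vu}=0$.

If $A_u$ occurs, a path of distinct firing nodes leads from a singleton in $N_v$ to $(u)$. All of these firing nodes have labels larger than $u$, and their labels determine the path. A union bound gives $\xi\Pr(A_u)\le M_{vu}$.

A term in row $v$ of $M^i$ is a concatenation of $i$ such walks, with endpoints $u_1\le\dots\le u_i$. The concatenation determines its pieces. Indeed, the first piece ends at the first occurrence of the smallest vertex visited after the start, and the other pieces are found in the same way. Each walk is thus counted at most once over all $i$, so

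$$
\sum_{i\ge0}(M^i\mathbf 1)_v\le\sum_{t\ge0}(\xi d)^t=\frac1{1-\rho}.
$$

Iterating (7) gives $e^*\le\lambda^{-k}/(1-\rho)+e^*/2$. Hence $e^*=O(\lambda^{-k})$.

Finally, take $\varphi$ as in the statement. Equation (5) with $v=1$, together with (6), gives

$$
|\mathbb E_P\varphi-\mathbb E_Q\varphi|\le e^*\,\mathbb E[R_J\lambda^{R_J}]\le e^*K^m/\log\lambda.\qquad∎
$$

*Proof of Theorem 3.1.* We use

$$
\mathrm{KL}(P\|Q)\le \mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)=(\mathbb E_P-\mathbb E_Q)(\log P-\log Q).
$$

The function $\log P$ is a sum of $L$ terms. Each depends on at most $d+1$ coordinates and is bounded by $\log(1/\delta)$. By Lemma B.3, they contribute $O(L\lambda^{-k})$.

For $\log Q$, put $y=1-Q(x_v\mid x_{<v})\le1-\delta$, so that

$$
-\log Q(x_v\mid x_{<v})=\sum_{j\ge1}y^j/j.
$$

The terms beyond some $j_0=O(\log(1/\varepsilon))$ sum to at most $\varepsilon$.

For $j\le j_0$, the quantity $y^j$ is the probability that $j$ independent evaluations of $(v)$, clamped to $x_{<v}$, all differ from $x_v$. For fixed coins, this event is a junta, whose size is stochastically dominated by $Z^{(j_0)}$. The size exceeds $m$ with probability at most $K^{j_0}\lambda^{-2m}$, which is at most $\varepsilon/j_0$ for some $m=O(\log(1/\varepsilon))$. By Lemma B.3, position $v$ contributes at most $2\varepsilon+O(j_0K^m\lambda^{-k})$. A suitable $k=O(\log(1/\varepsilon))$ therefore gives $\mathrm{KL}(P\|Q)=O(\varepsilon L)$.

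To obtain a deterministic denoiser, store the coins of $O(L/\varepsilon^2)$ independent evaluations of each singleton $(v)$. Define $\hat q_v(x_{<v})$ by averaging the resulting values and clipping to $[\delta,1-\delta]$. By Hoeffding's inequality and a union bound over all contexts, $\|\hat q_v-q_v\|_\infty\le\varepsilon$ for all $v$ with probability $0.99$. By Markov's inequality, $O(L^2/\varepsilon^2)$ nodes are stored with probability $0.99$. The denoiser evaluates $\hat q_v$, reading masked inputs as zeros. In the order $\pi$, its loss exceeds that of $Q$ by at most $\varepsilon L/\delta$.

Take $w_v=(L/\varepsilon)^{L-v}$. Then $\Pr(t_v<t_{v+1})=w_{v+1}/(w_v+w_{v+1})\le\varepsilon/L$, so the decoding order is $\pi$ with probability at least $1-\varepsilon$. Every other order has loss at most $L\log(1/\delta)$. By (1), the excess loss is $O(\varepsilon L)$, and we rescale $\varepsilon$.

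The sample bound comes from Lemma B.1. Algorithm 1 solves $L^{O(1)}$ linear programs of size $L^{O(k)}$, which gives the time bound. ∎

### B.2 Proof of Theorem 3.2

Notation is local to this subsection. A *positive network* is a Bayesian network on bits with in-degree at most $d_0$ and conditional probabilities in $[\delta_0,1-\delta_0]$. Here $d_0$ and $\delta_0$ are absolute constants fixed by the constructions below.

Throughout, $q=2^\kappa$ with $\kappa\le n/2$. All exponents in $n^{O(1)}$ are absolute, and *efficient* means time $n^{O(1)}$. Sampling is carried out to error $2^{-n}$. Norms of residues refer to centered representatives.

We first encode a lattice equation as an exact cover problem.

**Lemma B.4.** *Given $A\in\mathbb Z_q^{n\times n^2}$ and $u\in\mathbb Z_q^n$, one can efficiently construct a 0/1 matrix $B$, with at most 33 ones in each row and column, and an integer matrix $W$, such that*

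$$
WB\equiv[A\mid0],\qquad W\mathbf 1\equiv u\pmod q.
$$

*Every binary solution of $As\equiv u$ extends efficiently to a binary solution of $B\tilde s=\mathbf 1$.*

*Proof.* Compute each entry of $As$ by a sequence of $\kappa$-bit ripple-carry additions, and fix the final bits to those of $u$. Each full adder is an integer linear equation $a+b+c=a'+2c'$ in at most five bits. Give each use of $s_i$ its own copy, and join the copies by a chain of equalities. Every variable then occurs in at most three equations. Weight each adder equation by its place value and sum. This shows that each affine form $(As-u)_j$ is, modulo $q$, an integer combination of the equations.

For each equation $\sum_a\alpha_aa=\alpha_0$, introduce a bit $g_\phi$ for each of its satisfying assignments $\phi$. Replace the equation by

$$
E_0:=\sum_\phi g_\phi-1=0,\qquad E_a:=a+\sum_{\phi:\,\phi_a=0}g_\phi-1=0\quad\text{for each of its variables } a.
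$$

These are the rows of $B\tilde s=\mathbf 1$. The identity $\sum_a\alpha_aa-\alpha_0=\sum_a\alpha_a(E_a-E_0)+\alpha_0E_0$ gives $W$. To extend a solution, run the adders and set $g_\phi=1$ for the assignment that occurs. ∎

The next lemma is the central construction. It builds a *session*: a positive network that commits, reads a challenge bit $c$, and responds. Its order depends on a secret, but its law almost does not.

**Lemma B.5.** *Let $B$ be as above, and let $\beta\le q$ be a power of two. From $B,q,\beta$ one can construct efficiently samplable laws $D_0,D_1$ on transcripts $(Y,z,z')$, and efficient maps $\mathrm{com}(Y)$ and $\mathrm{resp}(Y,z)$, with these properties.*

*(a) Under $D_c$, with probability at least $1-n^{-20}$,*

$$
\|\mathrm{resp}\|_\infty\le\beta,\qquad B\cdot\mathrm{resp}-c\mathbf 1\equiv\mathrm{com}\pmod q.
$$

*(b) Given a binary $\tilde s$ with $B\tilde s=\mathbf 1$, one can efficiently build a positive network on the transcript with two phases. Phase one generates $Y$ and part of $(z,z')$. Phase two reads $c$ and generates the rest. For each fixed $c$, its law is within total variation distance $n^{O(1)}/\beta$ of $D_c$.*

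*Proof.* We work on the circle $\mathbb R/\mathbb Z$, with $\|\cdot\|$ the distance to 0. Put $\theta_t=2^t/q$ for $0\le t\le\kappa$, so that $\theta_\kappa=0$.

Take a loopless multigraph on $[h]$, of degree at most an absolute constant $\Delta\ge2$, in which every set $S$ has at least $\min(|S|,h-|S|)$ outgoing edges. For square $h$, an explicit expander with repeated edges suffices (Gabber and Galil, 1981). We will choose $h=O(\log n)$.

**Sites and checks.** For each column $v$ of $B$, each scale $t\in\{0,\dots,\kappa\}$ and each $a\in[h]$, create a *main site* $(v,t,a)$ with angle $\theta_t$. Every site $\gamma$ has a variable $z_\gamma$, and we write $\theta_\gamma$ for its angle. A *check* $k$ consists of an integer linear form $\Lambda_k(z)$ and an offset $b_k$. There are three kinds.

- *Row checks.* For each row $j$ of $B$ and all $t,a$, use the form $\sum_vB_{jv}z_{v,t,a}$ with offset $\theta_t$.
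- *Anchors.* For all $v,a$, and for $t=\kappa$ or $2^t\le q/\beta$, use the form $z_{v,t,a}$ with offset 0.
- *Links.* A link from $\gamma$ to $\gamma'$ with multiplier $m$ creates a *helper site* $\gamma''$ with angle $\theta_{\gamma'}$. It has two checks, with forms $mz_\gamma+z_{\gamma''}$ and $z_{\gamma'}+z_{\gamma''}$, both with offset $\theta_{\gamma'}$.

For each expander edge $\{a,a'\}$, link $(v,t,a)$ to $(v,t,a')$ with $m=1$. For $t<\kappa$, link $(v,t,a)$ to $(v,t+1,a)$ with $m=2$. In both cases $m\theta_\gamma=\theta_{\gamma'}$. The coefficients of any one site, over all checks, sum to at most an absolute constant $\Delta_1$.

**The laws $D_c$.** Set $\varepsilon_2=1/340$ and $\varepsilon_1=\varepsilon_2/400$. Fix an integer $D\ge(\Delta/\varepsilon_1)^2$ and a power of two $p>\Delta_1D$. Let $G=\{0,1/p,\dots,(p-1)/p\}$, and define

$$
F(y)=\frac1D+\Big(1-\frac1D\Big)\sum_{|j|<D}\Big(1-\frac{|j|}D\Big)e^{2\pi ijy}.
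$$

The sum is the Fejér kernel, so $1/D\le F\le D$ and $\int F=1$. We will use the following elementary fact.

($*$) The average of a trigonometric polynomial of degree less than $p$ over any translate of $G$ equals its integral.

To sample $D_c$, first draw all $z_\gamma$ independently and uniformly from $G$. Next, draw each $Y_k\in G$ independently with probability $F(Y_k-\Lambda_k(z)+cb_k)/p$. These probabilities sum to one by ($*$). Finally, let $z^{\gamma\leftarrow y}$ be $z$ with coordinate $\gamma$ replaced by $y$, and put

$$
\Phi_\gamma(y)=\prod_{k\ni\gamma}F\big(Y_k-\Lambda_k(z^{\gamma\leftarrow y})\big),\qquad Z_\gamma=\sum_{y\in G}\Phi_\gamma(y).
$$

Draw each twin $z'_\gamma\in G$ independently with probability $\Phi_\gamma(z'_\gamma)/Z_\gamma$.

**Proof of (b).** Let $I$ consist of the main sites of columns with $\tilde s_v=1$ and the helper sites of columns with $\tilde s_v=0$. Each row check and each link check contains exactly one site of $I$. Its offset equals that site's coefficient times its angle.

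For an anchor at a site of $I$, change the offset to that site's angle. This is a change of at most $1/\beta$. The function $F$ is Lipschitz, and the conditional law of the twins does not involve the offsets. So these changes move $D_c$ by at most $n^{O(1)}/\beta$ in total variation.

Up to a fixed power of $p$, the modified law has mass function

$$
\prod_{k:\ k\cap I=\emptyset}F(Y_k-\Lambda_k(z))\ \prod_{\gamma\in I}\Phi_\gamma(z_\gamma-c\theta_\gamma)\ \prod_\gamma\frac{\Phi_\gamma(z'_\gamma)}{Z_\gamma}.
$$

Define $y_\gamma=z'_\gamma$ for $\gamma\in I$, and $y_\gamma=z_\gamma$ otherwise. No check contains two sites of $I$, so this expression equals

$$
\prod_kF(Y_k-\Lambda_k(y))\ \prod_{\gamma\in I}\frac{\Phi_\gamma(z_\gamma-c\theta_\gamma)}{Z_\gamma}\ \prod_{\gamma\notin I}\frac{\Phi_\gamma(z'_\gamma)}{Z_\gamma}. \tag{8}
$$

For $\gamma\in I$, the function $\Phi_\gamma$ is determined by $Y$ and $y$. Its degree is less than $p$. By ($*$), each factor of the middle product sums to one over $z_\gamma\in G$.

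Thus (8) is a Bayesian network. Phase one draws $y$ uniformly and then draws $Y$. Phase two draws $z_\gamma$ for $\gamma\in I$, and then $z'_\gamma$ for $\gamma\notin I$. Each variable has boundedly many parents, and takes each value with probability bounded below by an absolute constant. Generating its $\log_2p$ bits one at a time gives a positive network.

**Proof of (a).** Under $D_c$ and given $z$, the residuals $\rho_k=Y_k-\Lambda_k(z)+cb_k$ are independent. By ($*$), $\mathbb E\cos(2\pi\rho_k)=(1-1/D)^2$. Since $1-\cos(2\pi y)\ge8\|y\|^2$, we get $\mathbb E\|\rho_k\|\le1/(2\sqrt D)$.

Group the checks into bundles: the row checks for each $(j,t)$, and the anchors, the expander links and the scale links for each $(v,t)$. A bundle has at most $\Delta h$ checks. By Hoeffding's inequality, its sum $\sum_k\|\rho_k\|$ exceeds $\varepsilon_1h$ with probability at most $\exp(-2\varepsilon_1^2h/\Delta)$. Choose $h=O(\log n)$ so that no bundle does so, with probability at least $1-n^{-20}$. The rest of the argument is deterministic on this event.

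The *reading* of a row check or anchor is its value $Y_k$. The reading of a link is the difference of its two values $Y_k$, which equals $mz_\gamma-z_{\gamma'}$ up to two residuals.

*Step 1: one angle for each $(v,t)$.* Fix $(v,t)$. Search all $p^h=n^{O(1)}$ vectors $\hat z\in G^h$ for one that minimizes the sum, over expander edges, of the distance from $\hat z_a-\hat z_{a'}$ to the reading. This uses only $Y$. The true vector $(z_{v,t,a})_a$ has cost at most $\varepsilon_1h$. Hence the differences $x_a=z_{v,t,a}-\hat z_a$ satisfy $\sum_{\rm edges}\|x_a-x_{a'}\|\le2\varepsilon_1h$.

Distance on the circle is half the probability of being separated by a random half-circle. Applying edge expansion to each such cut gives

$$
\frac1{h^2}\sum_{a,a'}\|x_a-x_{a'}\|\le\frac2h\sum_{\rm edges}\|x_a-x_{a'}\|\le4\varepsilon_1.
$$

Let $\zeta_{v,t}$ be a *medoid* of the $x_a$, meaning one of these points with least average distance to all of them. That average is at most $4\varepsilon_1$.

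*Step 2: estimates from $Y$.* In each bundle of scale links, anchors or row checks, subtract from each of the $h$ readings the corresponding linear form in $\hat z$. The results lie at average distance at most $(4\cdot33+1)\varepsilon_1$ from, respectively,

$$
2\zeta_{v,t}-\zeta_{v,t+1},\qquad \zeta_{v,t},\qquad \sum_vB_{jv}\zeta_{v,t}-c\theta_t. \tag{9}
$$

If points lie at average distance at most $\eta$ from a target, their medoid is within $3\eta$ of it, by the triangle inequality. So $Y$ alone yields estimates of the quantities (9) with error at most $\varepsilon_2$.

*Step 3: one integer for each $v$.* Let $o_{v,\kappa}$ be the estimate of $\zeta_{v,\kappa}$. Going down in $t$, choose $o_{v,t}$ so that $2o_{v,t}-o_{v,t+1}$ equals the estimate of $2\zeta_{v,t}-\zeta_{v,t+1}$. These choices use only $Y$.

The differences $f_t=\zeta_{v,t}-o_{v,t}$ satisfy $\|f_\kappa\|\le\varepsilon_2$ and $\|2f_t-f_{t+1}\|\le\varepsilon_2$. Put $g_\kappa=0$, and let $g_t$ be the solution of $2g_t=g_{t+1}$ nearest to $f_t$. By downward induction, $\|2f_t-g_{t+1}\|\le2\varepsilon_2$, and so $\|f_t-g_t\|\le\varepsilon_2$. Since $2^\kappa g_0=0$, we have $g_0=\omega_v/q$ for some $\omega_v\in\mathbb Z_q$. Therefore

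$$
\|\zeta_{v,t}-o_{v,t}-2^t\omega_v/q\|\le\varepsilon_2\quad\text{for all }t. \tag{10}
$$

*Step 4: reading off digits.* Estimates of $y,2y,\dots,2^my$ with error at most $1/10$ determine $y$ to within $2^{-m}/10$. To see this, start from the last estimate and halve repeatedly, each time taking the half nearer to the next estimate. The correct half is within $3/20$ of that estimate, and the other is at least $7/20$ away.

By (10), the anchor estimates give $2^t\omega_v/q$ to within $2\varepsilon_2$ whenever $2^t\le q/\beta$. So from $Y$ we obtain $\hat\omega_v\in\mathbb Z_q$ with $|\omega_v-\hat\omega_v|\le\beta/10+1/2\le\beta$. Likewise, the row estimates give $2^t((B\omega)_j-c)/q$ to within $34\varepsilon_2=1/10$ for every $t\le\kappa$. So from $Y$ we obtain $B\omega-c\mathbf 1$ exactly, modulo $q$.

Set $\mathrm{resp}=\omega-\hat\omega$. Set $\mathrm{com}$ to the recovered value of $B\omega-c\mathbf 1$, minus $B\hat\omega$. These satisfy (a). ∎

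Challenges will be computed from commitments by a public circuit, which must also be a positive network.

**Lemma B.6.** *For every circuit $\Gamma$ of size $n^{O(1)}$, one can efficiently build a positive network that reads an input $y$ and generates auxiliary bits and outputs $c$. For every $y$, its law is within total variation distance $2^{-\Omega(n)}$ of the following procedure. Obtain $c$ by flipping each bit of $\Gamma(y)$ independently with probability $1/20$. Then generate the auxiliary bits by an efficient algorithm $\mathrm{Fill}(y,c)$.*

*Proof.* We first treat a NAND formula of depth $O(\log n)$. We build a tree whose root is the value of the formula, flipped with probability exactly $1/20$. A leaf is a noisy copy of an input bit.

At a gate with inputs $a,b$, use three independent trees for each input. The majority of three roots errs with probability $\eta=0.00725$. Applying the map $x\mapsto(x-\eta)/(1-2\eta)$ to the two majorities gives independent unbiased estimates $\hat a,\hat b$. Let the new root be 1 with probability $0.95-0.9\,\hat a\hat b$. This lies in $[1/40,39/40]$ and has mean $0.95-0.9ab$, as required. The tree has in-degree six and size $n^{O(1)}$.

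Now write $\Gamma$ with NAND gates, and represent each gate by $2n+1$ copies. Each copy is the root of a fresh tree that computes the NAND of the majorities of its inputs' copies. Input bits of $\Gamma$ are read directly. Majority has formulas of logarithmic depth (Valiant, 1984; carry-save addition gives an explicit construction). Each output is the root of a fresh tree that computes the majority of the copies of an output gate.

By Hoeffding's inequality, all these majorities are correct except with probability $2^{-\Omega(n)}$. Given any values of the gate trees for which they are correct, the outputs have exactly the stated law. The algorithm $\mathrm{Fill}$ samples the gate trees forward. It then resamples each output tree until its root has the prescribed value, stopping after $n$ attempts. Each attempt succeeds with probability at least $1/20$. ∎

*Proof of Theorem 3.2.*

**Reducing to positive networks.** Given a positive network, put $m=\lfloor d/(d_0+1)\rfloor$. Choose $\xi_0$ with $(1-\xi_0)^m=1/2$, so that $1/(2m)\le\xi_0\le\min(1/m,1/2)$. Let $\nu=\mathrm{Bernoulli}(\xi_0)^{\otimes m}$. Replace each bit $x$ independently by a block drawn from $\nu$ conditioned on its OR being $x$.

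Given its parent blocks, a block $y$ has probability $2\Pr(\mathrm{OR}(y)\mid\text{parents})\,\nu(y)$. The odds that a token is 1, given these blocks and the earlier tokens of its own block, are thus $\xi_0/(1-\xi_0)$ times a factor in $[\delta_0,1/\delta_0]$. So the new network has in-degree at most $d$. For a large absolute $C$, its conditional probabilities lie in $[1/(Cd),\,C/(2d)]$. Since $d\ge\xi d\ge C$, it belongs to $\mathcal C(d,\xi,\delta)$.

We can apply this replacement to samples without knowing the network, and taking ORs reverses it. Increase $C$ if necessary, and pad with independent tokens to length $n^C$. We may then assume a weak learner for the positive networks of size $n^{O(1)}$ constructed next. It uses at most $T$ samples and $T^{O(1)}$ time.

**The hard network.** Choose powers of two $J\in[n^{14},2n^{14})$ and $R\in[n^{22},2n^{22})$, and put $\ell=\lceil\log_2(nT)\rceil$. There is one session for each

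$$
\sigma=(i,b,j,a)\in[\ell]\times\{0,1\}\times[n]\times[J].
$$

There are at most $4n^{16}$ sessions. Choose a power of two $\beta=T^2n^{O(1)}$ for which the errors in Lemma B.5(b), summed over all sessions, are at most $(nT)^{-2}$. Put $q=\beta R$. Then $\ell,\kappa=O(\sqrt n)$, as required.

Draw $A\in\mathbb Z_q^{n\times n^2}$ and secrets $s_\sigma\in\{0,1\}^{n^2}$ uniformly, and put $u_\sigma=As_\sigma$. Build session $\sigma$ by applying Lemmas B.4 and B.5 to $(A,u_\sigma)$. Let $e_j$ denote the $j$-th unit vector. The network has three stages.

1. Draw a uniform *tag* $M\in\{0,1\}^\ell$ and uniform vectors $m_2,\dots,m_\ell\in\{0,\dots,J-1\}^n$. Run phase one of every session. Call $\sigma=(i,b,j,a)$ *active* if $b=M_i$.

2. Apply Lemma B.6 to the following circuit. It computes
$$y=\sum_\sigma W_\sigma\,\mathrm{com}_\sigma-(q/2)e_1-\lfloor q\ell/18\rfloor\mathbf 1\bmod q,$$
and the vector $m_1\in\{0,\dots,J-1\}^n$ with $\sum_im_i\equiv\lfloor Jy/q\rfloor\pmod J$. Its output for $\sigma=(i,b,j,a)$ is 1 exactly when $\sigma$ is active and $a\le m_{i,j}$. Let $c_\sigma$ be the noisy output.

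3. Run phase two of each session $\sigma$ with challenge $c_\sigma$.

List all the bits in a canonical order that depends only on $A$ and the $u_\sigma$. In particular, the positions of $z$ and $z'$ do not depend on the secrets. Call the resulting distribution $P$.

**Samples are signatures.** Let $r_\sigma$ be the first $n^2$ coordinates of $\mathrm{resp}_\sigma$. For $\sigma=(i,b,j,a)$, put $g_\sigma=\lfloor q/(0.9J)\rfloor e_j$. Call a sequence *valid* if $\|r_\sigma\|_\infty\le\beta$ for every $\sigma$ and, modulo $q$,

$$
\Big\|\sum_\sigma(Ar_\sigma-c_\sigma u_\sigma)-\sum_{\sigma\text{ active}}c_\sigma g_\sigma-(q/2)e_1\Big\|_\infty\le q/n^5. \tag{11}
$$

We claim that a sample from $P$ is valid with probability $1-o(1)$. The challenges depend on phase one. To handle this, imagine running phase two of every session for both challenge values, and take a union bound over both runs. Lemma B.5 then shows that, with probability $1-o(1)$, every session satisfies

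$$
\|r_\sigma\|_\infty\le\beta,\qquad Ar_\sigma-c_\sigma u_\sigma\equiv W_\sigma\mathrm{com}_\sigma.
$$

In the procedure of Lemma B.6, the $\ell J$ active challenges with a given index $j$ have a sum with conditional mean $0.05\,\ell J+0.9\sum_im_{i,j}$. By Hoeffding's inequality, all these sums are within $n\sqrt J$ of their means with probability $1-o(1)$. The left side of (11) is then at most

$$
\frac{qn}{0.9\sqrt J}+\ell J+\frac qJ+1\le\frac q{n^5}.
$$

This proves the claim.

Train the learner on $P$ and draw one sequence from its output. The training tags have total $P$-probability at most $T2^{-\ell}\le1/n$. So with probability at least $10^{-4}-o(1)$, the sequence is valid and has a new tag. Draw an independent uniform $M^*\in\{0,1\}^\ell$. Let $\mathcal W$ be the event that the sequence is valid with tag $M^*$ and that no training sample has tag $M^*$. Then

$$
\Pr(\mathcal W)=\Omega(1/(nT)). \tag{12}
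$$

**Simulating the training data.** Call $\sigma=(i,b,j,a)$ *starred* if $b=M_i^*$. We generate samples without the starred secrets. Draw $M$, and abort if $M=M^*$. Otherwise choose $i_0$ with $M_{i_0}\ne M^*_{i_0}$. Let $\mathcal G$ be the set of sessions with $(i,b)=(i_0,M_{i_0})$. None of them is starred.

- Draw $m_i$ uniformly for all $i\ne i_0$. This determines the circuit's outputs outside $\mathcal G$.
- For $\sigma\notin\mathcal G$, add noise to obtain $c_\sigma$, and draw the transcript from $D_{c_\sigma}$.
- Run phase one in $\mathcal G$, compute $y$, and solve for $m_{i_0}$.
- Draw the noisy challenges in $\mathcal G$, run phase two there, and apply $\mathrm{Fill}$.

In the real network, given $M$ and all phase-one variables, the tuple $(m_1,\dots,m_\ell)$ is uniform subject to its sum modulo $J$. Hence $(m_i)_{i\ne i_0}$ is uniform and independent of those variables. After the replacement allowed by Lemma B.6, the challenges outside $\mathcal G$ are therefore independent of phase one given $M$. So Lemma B.5(b) applies to those sessions.

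Apart from aborts, the simulation error is at most $(nT)^{-2}+2^{-\Omega(n)}$ per sample. The event $\mathcal W$ excludes aborts, and there are at most $T$ samples. Thus (12) still holds with simulated data.

**Extracting a short vector.** The experiment now uses the starred secrets only through the vectors $u_\sigma$. The map $s\mapsto As$ is a universal hash on $\{0,1\}^{n^2}$, because the difference of two distinct inputs has an entry $\pm1$. By the leftover hash lemma (Håstad et al., 1999), the pair $(A,As)$ is within $\frac12\sqrt{q^n/2^{n^2}}\le2^{-n^2/4}$ of uniform. We may therefore replace each starred vector by

$$
u_\sigma=As_\sigma-g_\sigma,
$$

and (12) still holds. The simulation remains well defined, since sampling $D_c$ needs no secret.

On $\mathcal W$, the active sessions of the generated sequence are exactly the starred ones. The terms $g_\sigma$ then cancel in (11). So $r=\sum_\sigma(r_\sigma-c_\sigma s_\sigma)$ satisfies

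$$
\|Ar-(q/2)e_1\|_\infty\le q/n^5,\qquad \|r\|_\infty\le4n^{16}(\beta+1)\le8q/n^6.
$$

The first inequality forces $r\ne0$. Let $r'$ be the centered representative of $2Ar$, so that $\|r'\|_\infty\le2q/n^5$. Then $(2r,-r')$ is a nonzero vector in the kernel of $[A\mid I_n]$ modulo $q$, of norm at most $q/n^4$.

Finally, let $A'=[A_1\mid A_2]$ be an SIS instance, with $A_2$ square. Since $q$ is a power of two, $A_2$ is invertible with probability greater than $1/4$. In that case, run the modified experiment with the uniform matrix $A=A_2^{-1}A_1$. This takes time $T^{O(1)}$ and solves the instance with probability $\Omega(1/(nT))$. ∎

### B.3 Proof of Corollary 4.1

Part 1 is Theorem 3.1 with $\varepsilon=L^{-2}$.

For part 2, suppose such a trainer exists. Let $P\in\mathcal C(d,\xi,\delta)$ have length $L$, and put $K=L^{\lceil1/\varepsilon\rceil}$. The product $P^{\otimes K}$ lies in the same class and has length $L'=K\cdot L$. Train on it. With probability at least $1/2$, the excess loss is at most $(L')^{1-\varepsilon}\le K$.

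Choose one of the $K$ blocks uniformly. Draw all transition times, and fill the other blocks with fresh samples from $P$. Fix these choices. They define an autoregressive sampler $Q$ for the chosen block: run the reverse process, revealing the fixed tokens at their transition times and sampling the chosen block with the denoiser.

The blocks are independent under $P^{\otimes K}$. By (1) and the chain rule, the excess loss equals $K$ times the expectation of $\mathrm{KL}(P\|Q)$ over these choices. Markov's inequality gives $\mathrm{KL}(P\|Q)\le2$ with overall probability at least $1/4$. In that case, the Bretagnolle–Huber inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ gives $\mathrm{TV}(P,Q)<0.94$.

This is a quasi-polynomial-time weak learner. By Theorem 3.2, it contradicts the quasi-polynomial hardness of SIS. ∎
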